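# Depth Replaces Width in Randomly Initialized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing proofs that gradient descent fits arbitrary labels with a randomly initialized multilayer perceptron need a layer whose size grows polynomially with the number of samples. Whether depth can replace this width has remained open. We show that it can, at every width $d\ge3$. Our networks have independent random orthogonal weight matrices and a Gaussian-Poincaré normalized leaky ReLU whose slope is matched to the depth. For any $n$ inputs with separation $\delta$, we prove that the tangent kernel is polynomially conditioned once the depth exceeds $(1+n/d)\,\mathrm{poly}(\log(nd)/\delta)$. Depth $n/d$ is necessary. With a centered and polynomially scaled output, gradient descent then fits arbitrary labels in polynomial time. The main idea is to control forward and backward signals together and to compare the gradients of adjacent layers. We also prove that with Gaussian weights, or with a fixed slope, the kernel of a fixed-width network on a large sample is singular with high probability, whatever the depth.

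## 1 Introduction

Gradient descent routinely drives the training loss of a neural network to zero, although the loss is not convex. The usual explanation is over-parameterization. A network can gain parameters through width or through depth, and either suffices for approximation [Kidger and Lyons, 2020]. The theory of training, however, rests almost entirely on width.

The central quantity in that theory is the smallest eigenvalue of the neural tangent kernel [Jacot et al., 2018]. If it is positive at initialization and the output is suitably scaled, gradient descent fits any labels [Chizat et al., 2019]. For $n$ samples, the width known to suffice has fallen from a large polynomial [Du et al., 2019; Allen-Zhu et al., 2019] to about $n$ [Nguyen et al., 2021] and, for random data, to about $\sqrt n$ [Bombari et al., 2022]. A network of bounded depth and constant layer size cannot be much narrower, because it would have fewer than $n$ parameters.

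Going further requires depth, and deep narrow networks are hard to analyze. Their layers have too few units to average over, and their signals tend to vanish, explode or align. Lee et al. [2022] obtained a guarantee in the limit of infinite depth, using a specially constructed initialization. Hu et al. [2020] showed that random orthogonal weights allow a width independent of depth, for linear networks. The following question has remained open. *Can a nonlinear multilayer perceptron of bounded width, started from independent random weights, be trained to fit arbitrary labels with polynomial depth and time?*

We answer it using the idea of bidirectional self-normalization of Lu et al. [2020], who combined orthogonal weights with Gaussian-Poincaré normalized (GPN) activations to preserve forward and backward norms in wide networks. We make three contributions. First, we bound the smallest eigenvalue of the tangent kernel at every width $d\ge3$, for worst-case separated inputs. For well-separated inputs, the depth we need is optimal up to logarithmic factors. Second, we deduce that gradient descent with a centered and scaled output converges in polynomial time, even at width three. Third, we show that the eigenvalue bound fails at every depth if the weights are Gaussian or the slope of the activation is held fixed.

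## 2 Theory

This section states the results. The proofs are in the Appendix. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

**Definition 1 (Network).** A network of width $d$ and depth $L$ has parameters $\theta=(W_1,\dots,W_L)\in\mathbb R^{Ld^2}$, where $W_l\in\mathbb R^{d\times d}$. On an input $x_i$ it computes
$$x_{i,1}=x_i,\qquad h_{i,l}=W_lx_{i,l},\qquad x_{i,l+1}=\phi(h_{i,l}),\qquad F_\theta(x_i)=x_{i,L+1},$$
with $\phi$ applied to each coordinate.

There are no biases, skip connections or normalization layers. Let $D_{i,l}=\operatorname{diag}\phi'(h_{i,l})$. The Jacobian of $x_{i,l}$ with respect to the input is $A_{i,l}$, where
$$A_{i,1}=I,\qquad A_{i,l+1}=D_{i,l}W_lA_{i,l}.$$

**Definition 2 (Tangent Kernel).** Let $J(\theta)\in\mathbb R^{nd\times Ld^2}$ be the Jacobian of $\theta\mapsto(F_\theta(x_1),\dots,F_\theta(x_n))$. The tangent kernel at the initial parameters $\theta_0$ is $K=J(\theta_0)J(\theta_0)^T$.

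Since $K$ has rank at most $Ld^2$, it can be invertible only if
$$L\ge n/d.\tag{1}$$
We now describe a network that nearly attains this bound.

### 2.1 Choice of Weight Matrices

We draw the initial weight matrices independently from the Haar measure on the orthogonal group, as in Saxe et al. [2014]. They are unconstrained during training. An orthogonal matrix preserves norms and angles at any width, so at initialization all distortion comes from the activation function.

### 2.2 Choice of Activation Function

Lu et al. [2020] call $\phi$ GPN if $\mathbb E\,\phi(z)^2=\mathbb E\,\phi'(z)^2=1$ for $z\sim\mathcal N(0,1)$. We use the following family.

**Definition 3 (GPN Leaky ReLU).** For $0<b<a$ with $a^2+b^2=1$, let
$$\phi(t)=at+b|t|.$$
The *total nonlinearity* of the network is $\tau=b^2L$.

The two slopes are $a\pm b$. Keeping $\tau$ of constant order is the kind of shaping that Zhang et al. [2022] use to train deep networks without skip connections; see also Li et al. [2022].

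**Proposition 1.** *With independent Haar weights and a GPN leaky ReLU, $\|A_{i,l}v\|^2$ is a martingale in $l$ for every fixed $v$. Moreover, for every unit vector $x$,*
$$\mathbb E\|F_{\theta_0}(x)+F_{\theta_0}(-x)\|^2\ge2(1-e^{-\tau}).$$

The left side vanishes for a linear map. Hence, for constant $\tau$, the network does not become linear as it gets deeper.

### 2.3 Trainability Theorems

**Definition 4 (Separation).** For $0<\delta\le1$, unit vectors $x_1,\dots,x_n$ are $\delta$-separated if $\|x_i-x_j\|\ge\delta$ and $\|x_i+x_j\|\ge\delta$ for all $i\ne j$.

**Assumptions.**

1. *The width is $d\ge3$, and the $n\ge2$ inputs are $\delta$-separated unit vectors.*
2. *The initial weight matrices are independent and Haar distributed.*
3. *The activation is a GPN leaky ReLU with $b\le1/4$.*

Fix a failure probability $\zeta\in(0,1)$ and put
$$\Lambda=\log(10nd/\zeta),\qquad\kappa=\exp\big(3\tau+\sqrt{2\tau\Lambda}\big).$$
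For constant $\tau$ and $\zeta$ we have $\kappa=(nd)^{o(1)}$. Theorems 1–3 hold under Assumptions 1–3.

**Theorem 1 (Norm Preservation at Every Width).** *With probability at least $1-2nde^{-\Lambda}$,*
$$\|A_{i,l}\|\le\kappa\quad\text{and}\quad\|A_{i,l}^{-1}\|\le\kappa\qquad\text{for all }i\le n,\ l\le L+1.\tag{2}$$

Thus forward signals change in norm by a factor of at most $\kappa$, and backward signals by at most $\kappa^2$. This controls the gradient of each sample. Our main theorem shows that the gradients of different samples cannot cancel.

**Theorem 2 (Conditioning of the Tangent Kernel).** *There is an absolute constant $C$ such that the following holds. If*
$$L\ge(1+\tau)\Big(1+\frac nd\Big)\Big(\frac\Lambda\delta\Big)^C,\tag{3}$$
*then with probability at least $1-\zeta$, (2) holds and $\mu I\preceq K\preceq MI$, where*
$$\mu=\frac{\tau}{(1+\tau)\kappa^2}\Big(\frac\delta\Lambda\Big)^C,\qquad M=nL\kappa^6.$$

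If $\tau$ is constant and $1/\delta$ is polylogarithmic, (3) matches (1) up to logarithmic factors.

For training, fix a readout matrix $V\in\mathbb R^{d'\times d}$ with orthonormal rows, where $1\le d'\le d$. Following Chizat et al. [2019], we center the output and scale it by $\alpha$:
$$f_\theta(x)=\alpha V\big(F_\theta(x)-F_{\theta_0}(x)\big),\qquad\mathcal L(\theta)=\frac12\sum_{i=1}^n\|f_\theta(x_i)-y_i\|^2.$$

**Theorem 3 (Global Convergence).** *Suppose that (3) holds and $\alpha\ge64d^{3/2}M^2/(\mu^2\zeta)$. With probability at least $1-2\zeta$, simultaneously for all labels with $\|y_i\|\le1$, gradient descent with step size $1/(\alpha^2M)$ satisfies*
$$\mathcal L(\theta_t)\le\frac n2\,e^{-\mu t/M}\qquad\text{for all }t\ge0.$$

A fixed random projection removes the link between width and input dimension.

**Corollary 1.** *Let $z_1,\dots,z_n$ be $\delta$-separated unit vectors in any dimension, with labels in $[-1,1]$. Let $x_i=Gz_i/\|Gz_i\|$, where $G$ is an untrained standard Gaussian matrix with $d$ rows. Take $\tau=1$. In each of the following settings, with probability at least $0.99$, gradient descent reaches any loss $\epsilon\in(0,1)$.*

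*(a) The width is $3$, the depth and $\alpha$ are $\mathrm{poly}(n/\delta)$, and the number of steps is $\mathrm{poly}(n/\delta)\log(2/\epsilon)$.*

*(b) If $1/\delta\le\mathrm{polylog}(n)$, the width is $O(\log n)$, there are $n\,\mathrm{polylog}(n)$ trained weights, and the number of steps is $n^{2+o(1)}\log(2/\epsilon)$.*

The last theorem shows that neither of our two choices can simply be dropped.

**Theorem 4 (Failure at Every Depth).** *Let $d\ge3$, let $\phi$ be any GPN leaky ReLU, and let $x_1,\dots,x_n$ be any unit vectors.*

*(a) If the weights are i.i.d. centered Gaussian, then $\mathbb P\{K\text{ is invertible}\}\le C_d\,n^{-1/(2d)}$, where $C_d$ depends only on $d$.*

*(b) If the weight matrices are independent and Haar distributed, the same bound holds with a constant depending only on $d$ and $b$.*

*Both statements also hold for the kernel of a single output coordinate.*

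Neither constant depends on $L$. So on a large, polynomially separated sample at fixed width, Haar weights give an invertible kernel at polynomial depth, while Gaussian weights fail for every choice of depth and slope.

**Sketch of the proofs.** Replacing $W_l$ by $-W_l$ reverses the distortion caused by layer $l$. The distortions therefore cancel along the depth, which gives Theorem 1.

For Theorem 2, we rotate the gradients of two adjacent layers into the same frame and subtract them. The linear part of $\phi$ cancels, and each neuron leaves behind a random feature $|w^Tx_{i,l}|$. The layers of a narrow network then act like one wide layer. The obstacle is that backward signals depend on later weights. By Theorem 1 we can pull them back to the input and propagate them forwards, after which a matrix martingale bound applies one neuron at a time.

Theorem 3 follows by linearization. For Theorem 4, we show that small angles shrink geometrically, so the linear region around an input stops shrinking as layers are added.

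## 3 Discussion

We now compare the results with the closest earlier work.

For wide networks, Nguyen et al. [2021] and Karhadkar et al. [2024] bound the smallest eigenvalue when one layer has at least about $n$ units. The latter work allows arbitrary separated inputs, as we do. Montanari and Zhong [2022] and Bombari et al. [2022] reach a nearly minimal number of parameters. They assume random data and bounded depth, so the input or some hidden layer has size at least about $\sqrt n$. Corollary 1(b) reaches a nearly minimal number of trained parameters at logarithmic width, on worst-case separated data. The convergence theorem of Bombari et al. also uses a zero initial output and a polynomially large output scale. Polylogarithmic width was known to suffice under a margin assumption [Ji and Telgarsky, 2020], but for arbitrary labels that bound becomes polynomial in $n$.

Among works on narrow networks, the closest is Lee et al. [2022]. We replace their constructed initialization by independent Haar matrices, and their limit by finite bounds on depth and time. For residual networks, Chizat [2025] shows that depth multiplies the effective width. In that architecture, each branch can be changed while the skip connection carries the signal. In ours, changing one matrix moves the whole signal, and an analogue of a branch appears only in the difference between two layers. Cuchiero et al. [2020] use Lie brackets to show that controlled differential equations with random vector fields can interpolate. Their result is qualitative and does not concern gradient descent.

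On orthogonal initialization, Hu et al. [2020] prove an advantage over Gaussian weights for linear networks. For nonlinear networks, Huang et al. [2021] find the same kernel under both initializations at infinite width. Day et al. [2023] and Guillen and Gerken [2026] find differences in expansions in $1/d$. Theorems 2 and 4 separate the two initializations at every fixed width $d\ge3$. The design of our network comes from Lu et al. [2020], whose norm-preservation theorems take $d\to\infty$ and concern one input at a time.

Several techniques are borrowed. Theorem 1 follows the approach of Huang et al. [2022] to random matrix products. Pulling backward signals to the input is a discrete form of the reduced Malliavin covariance used in proofs of Hörmander's theorem [Norris, 1986]. Lemma 2 is a form of Tropp's matrix Chernoff bound, and Lemma 3 uses the Hermite argument found in Nguyen et al. [2021]. The step from Theorem 2 to Theorem 3 is the standard one for lazy training.

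## 4 Conclusion

Randomly initialized multilayer perceptrons do not need to be wide in order to be trainable. With orthogonal weights and a suitably shaped GPN activation, depth gives a polynomially conditioned tangent kernel at every width $d\ge3$, and gradient descent fits arbitrary labels.

The convergence result is in the lazy regime. It does not cover an output scale of order one, and it says nothing about generalization. The exponent of $1/\delta$ is large and has not been optimized. For scalar labels, our parameter count exceeds the minimum by an additional factor $d$, which matters only for wide networks.

## Appendix A: Proofs

**Notations.** We write $\hat v=v/\|v\|$, and $P_E$ for the orthogonal projection onto $E$. The Schatten norm is $\|\cdot\|_{S_q}$. The area of the parallelogram spanned by $u,v$ is $\|u\wedge v\|$. For unit vectors it equals $\|u-v\|\|u+v\|/2$, and projections do not increase it.

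Almost surely no coordinate of any $h_{i,l}$ vanishes at initialization. Then $D_{i,l}=aI+bS_{i,l}$ with $S_{i,l}=\operatorname{diag}(\operatorname{sign}h_{i,l})$, and $x_{i,l}=A_{i,l}x_i$.

We use the following known facts.

- **(F1)** [Ball et al., 1994] For $q\ge2$,
$$\tfrac12\big(\|X+Y\|_{S_q}^q+\|X-Y\|_{S_q}^q\big)\le\big(\|X\|_{S_q}^2+(q-1)\|Y\|_{S_q}^2\big)^{q/2}.$$
- **(F2)** [Pinelis, 1994, Theorem 3.5] A Euclidean martingale with increments of norm at most $\beta$ reaches distance $s$ from its start within $m$ steps with probability at most $2e^{-s^2/(2m\beta^2)}$.
- **(F3)** [Tropp, 2012, Corollary 3.3] For a fixed symmetric $H$ and a bounded random symmetric $Y$, $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y)$.
- **(F4)** [Dasgupta and Gupta, 2003, Lemma 2.2] Let $E$ be a uniform $k$-dimensional subspace of $\mathbb R^N$, with $k<N$. For a unit vector $v$ and $0<\beta<1$, $\mathbb P\{\|P_Ev\|^2\le\beta k/N\}\le(e\beta)^{k/2}$.
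- **(F5)** For $w$ uniform on the unit sphere of $\mathbb R^N$ and a unit vector $v$, $\mathbb P\{|w^Tv|\ge s\}\le2e^{-Ns^2/2}$. If $N\ge3$, also $\mathbb P\{|w^Tv|\le s\}\le s\sqrt N$.

### A.1 Norm preservation

**Proof of Proposition 1.** With $u=A_{i,l}v$,
$$\|A_{i,l+1}v\|^2=(a^2+b^2)\|u\|^2+2ab\,(W_lu)^TS_{i,l}W_lu.$$
The last term is odd in $W_l$, so its conditional mean is zero. This proves the martingale property, and in particular $\mathbb E\|F_{\theta_0}(\pm x)\|^2=1$.

The same symmetry gives, for fixed $u,u'$ and Haar $W$,
$$\mathbb E\,\phi(Wu)^T\phi(Wu')=a^2u^Tu'+b^2\,\mathbb E\,|Wu|^T|Wu'|\ge a^2u^Tu'.$$
By induction, $\mathbb E\,F_{\theta_0}(x)^TF_{\theta_0}(-x)\ge-a^{2L}\ge-e^{-\tau}$. ∎

**Proof of Theorem 1.** Fix $i$. Let $Q_1=I$, $Q_{l+1}=W_lQ_l$ and $B_l=Q_l^TA_{i,l}$. The matrix $R_l=Q_{l+1}^TS_{i,l}Q_{l+1}$ is symmetric and orthogonal, and
$$B_{l+1}=(aI+bR_l)B_l,\qquad B_{l+1}^{-1}=\frac{B_l^{-1}(aI-bR_l)}{1-2b^2}.\tag{4}$$
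Replacing $W_l$ by $-W_l$ replaces $R_l$ by $-R_l$. So $R_l$ and $-R_l$ have the same law given $W_1,\dots,W_{l-1}$.

Let $q\ge2$. By (F1), one step multiplies each of $\|B_l\|_{S_q}^q$ and $\|B_l^{-1}\|_{S_q}^q$, in conditional expectation, by at most
$$\big(1+(q-2)b^2\big)^{q/2}(1-2b^2)^{-q}\le e^{b^2(q^2/2+2q)}.$$
Here we used $1-2b^2\ge e^{-3b^2}$. Hence, for either sign,
$$\|B_l^{\pm1}\|_{S_q}^q\,e^{-(l-1)b^2(q^2/2+2q)}$$
is a nonnegative supermartingale starting at $d$. It ever exceeds $e^\Lambda$ with probability at most $de^{-\Lambda}$. Otherwise, for all $l\le L+1$,
$$\log\|B_l^{\pm1}\|\le\tau(q/2+2)+\Lambda/q.$$
For $q=2+\sqrt{2\Lambda/\tau}$ the right side is at most $\log\kappa$. A union bound over $i$ and the two signs completes the proof. ∎

Let $\mathcal G_l$ be the event that $\|A_{i,l}^{\pm1}\|\le2$ for all $i$ and that $\hat x_{1,l},\dots,\hat x_{n,l}$ are $\delta/2$-separated. It depends only on $W_1,\dots,W_{l-1}$.

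**Lemma 1.** *If $1\le m\le L$ and $mb^2\le\delta^2/(512\Lambda)$, then $\mathcal G_1,\dots,\mathcal G_m$ all hold with probability at least $1-(2nd+2n)e^{-\Lambda}$.*

*Proof.* Theorem 1, applied to the first $m$ layers, gives the norm bounds, since $\exp(3/512+1/16)<2$.

By (4), $u_{i,l}=a^{1-l}Q_l^Tx_{i,l}$ is a martingale starting at $x_i$, with increments $(b/a)R_lu_{i,l}$. Stop it when its distance from $x_i$ first reaches $\delta/8$. The stopped increments have norm at most $2b$. By (F2), stopping occurs within $m$ steps with probability at most $2e^{-\delta^2/(512mb^2)}\le2e^{-\Lambda}$.

If no stopping occurs, then $\|Q_l^T\hat x_{i,l}-x_i\|\le\delta/4$ for every $i$. The matrix $Q_l$ does not depend on $i$, so the separation is at least $\delta/2$. ∎

### A.2 The tangent kernel

**Lemma 2.** *Let $X_t$ be a finite adapted sequence of $N\times N$ matrices with $0\preceq X_t\preceq RI$. With probability at least $1-Ne^{-\Lambda}$,*
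$$\sum_tX_t\succeq\frac12\sum_t\mathbb E_{t-1}X_t-R\Lambda I.$$

*Proof.* Rescale so that $R=1$. Since $e^{-x}\le1-x/2$ on $[0,1]$ and the logarithm is operator monotone, $\log\mathbb E_{t-1}e^{-X_t}\preceq-\frac12\mathbb E_{t-1}X_t$. By (F3) and monotonicity of the trace exponential,
$$\operatorname{tr}\exp\sum_{s\le t}\big(\tfrac12\mathbb E_{s-1}X_s-X_s\big)$$
is a supermartingale starting at $N$. Apply Markov's inequality. ∎

Put
$$\sigma=\frac{\delta}{27}(10n^2)^{-6/d},\qquad\lambda=\frac{\sigma^5}{880\log^{3/2}(2n)}.$$
Comparing volumes gives $n\le(3/\delta)^d$, so $\sigma$ is at least an absolute constant times $\delta^{13}$. Since $\Lambda\ge\max\{4,\log 2n\}$, there is an absolute constant $C_0$ with
$$\lambda\ge(\delta/\Lambda)^{C_0}.\tag{5}$$
We say that a subspace $E\subset\mathbb R^d$ *resolves* unit vectors $v_1,\dots,v_n$ if $\|P_Ev_i\wedge P_Ev_j\|\ge\sigma$ for all $i\ne j$. Any subspace containing $E$ then resolves them too.

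**Lemma 3.** *If $E$ resolves $v_1,\dots,v_n$ and $w$ is uniform on the unit sphere of $E$, then for all $\beta\in\mathbb R^n$,*
$$\mathbb E\Big(\sum_i\beta_i|w^Tv_i|\Big)^2\ge\frac{8\lambda}d\|\beta\|^2.$$

*Proof.* Let $z_i=P_Ev_i$. Since all $\|z_i\|\le1$, the hypothesis gives $\|z_i\|\ge\sigma$ and $(\hat z_i^T\hat z_j)^2\le1-\sigma^2$ for $i\ne j$. Let $\tilde\beta_i=\beta_i\|z_i\|$.

Replacing $w$ by a standard Gaussian vector in $E$ multiplies the expectation by $\dim E\le d$. The Hermite expansion of $|t|$ shows that the Gaussian expectation is
$$\sum_{k\ge0}\nu_k\sum_{i,j}\tilde\beta_i\tilde\beta_j(\hat z_i^T\hat z_j)^{2k},\qquad\nu_k=\frac2\pi\binom{2k}k\frac{4^{-k}}{(2k-1)^2}.$$
Every inner sum is nonnegative, and $\nu_k\ge k^{-5/2}/(4\pi)$ for $k\ge1$.

Let $k_0=\lceil\sigma^{-2}\log2n\rceil\le2\sigma^{-2}\log2n$. For $k\ge k_0$ and $i\ne j$ we have $(\hat z_i^T\hat z_j)^{2k}\le1/(2n)$. By diagonal dominance, the inner sum is then at least $\|\tilde\beta\|^2/2$. Also $\sum_{k\ge k_0}\nu_k\ge k_0^{-3/2}/(6\pi)$. The Gaussian expectation is therefore at least
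$$\frac{\sigma^2\|\beta\|^2}{12\pi k_0^{3/2}}\ge\frac{\sigma^5\|\beta\|^2}{110\log^{3/2}(2n)}=8\lambda\|\beta\|^2.\qquad∎$$

**Lemma 4.** *Let $v_1,\dots,v_n$ be $\delta/2$-separated, and let $d/3+1\le N\le d-1$. A uniform $N$-dimensional subspace $E$ resolves them with probability at least $9/10$.*

*Proof.* Fix $i\ne j$ and an orthonormal basis $e_1,e_2$ of the span of $v_i,v_j$. The orthogonal complement of $P_Ee_1$ within $E$ is $E\cap e_1^\perp$. Therefore
$$\|P_Ev_i\wedge P_Ev_j\|=\|v_i\wedge v_j\|\cdot\|P_Ee_1\|\cdot\|P_{E\cap e_1^\perp}e_2\|.$$
The first factor is at least $\delta/3$. By rotation invariance, $E\cap e_1^\perp$ is a uniform $(N-1)$-dimensional subspace of $e_1^\perp$.

Let $t=(10n^2)^{-6/d}/9$. Since $N-1\ge d/3$, (F4) shows that each of the last two factors is below $\sqrt t$ with probability at most $(3et)^{d/6}\le1/(10n^2)$. If neither is, the product is at least $\delta t/3=\sigma$. Take a union bound over the pairs. ∎

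For $p=(p_1,\dots,p_n)\in\mathbb R^{nd}$, let $g_{i,l}=A_{i,l}^{-T}p_i$, and define
$$Z_l(p)=\sum_i\big(g_{i,l+1}h_{i,l}^TS_{i,l}-S_{i,l}\,g_{i,l+1}h_{i,l}^T\big).$$
As a linear function of $p$, the matrix $Z_l$ depends only on $W_1,\dots,W_l$.

**Lemma 5.** *Let $c=(c_1,\dots,c_n)\in\mathbb R^{nd}$ and $p_i=A_{i,L+1}^Tc_i$. Then*
$$c^TKc\ge\frac{b^2}4\sum_{l=1}^{L-1}\|Z_l(p)\|_F^2.$$

*Proof.* We have $g_{i,L+1}=c_i$ and $g_{i,l}=W_l^TD_{i,l}g_{i,l+1}$, which is the backpropagation recursion. So the gradient of $\sum_ic_i^TF_\theta(x_i)$ with respect to $W_l$ is
$$G_l=\sum_iD_{i,l}\,g_{i,l+1}x_{i,l}^T,$$
and $c^TKc=\sum_l\|G_l\|_F^2$. Since $x_{i,l+1}=D_{i,l}h_{i,l}$,
$$W_{l+1}^TG_{l+1}=\sum_ig_{i,l+1}h_{i,l}^TD_{i,l},\qquad G_lW_l^T=\sum_iD_{i,l}\,g_{i,l+1}h_{i,l}^T.$$
The difference of these matrices is $bZ_l(p)$. By orthogonality, $b^2\|Z_l(p)\|_F^2\le2\|G_l\|_F^2+2\|G_{l+1}\|_F^2$. Sum over $l$. ∎

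**Proof of Theorem 2.** Set
$$m=\Big\lfloor\frac{L\delta^2}{512\Lambda(1+\tau)}\Big\rfloor,\qquad\Gamma=\log\frac{8n^2d}\lambda,\qquad R=\frac{864\,n\Gamma}d.$$
Then $m<L$ and $mb^2\le\delta^2/(512\Lambda)$. By (5), a sufficiently large absolute constant $C$ in (3) ensures
$$m\ge8\Lambda,\qquad m\ge3600R\Lambda/\lambda.\tag{6}$$
We will bound $\sum_{l\le m}\|Z_l(p)\|_F^2$ from below for all $p$ simultaneously. Since $g_{i,l+1}=D_{i,l}^{-1}W_lg_{i,l}$ and $2/3\le a-b\le a+b\le3/2$, on $\mathcal G_l$ we have
$$\|p_i\|/3\le\|g_{i,l+1}\|\le3\|p_i\|,\qquad1/2\le\|x_{i,l}\|\le2.\tag{7}$$

*Step 1: revealing the rows.* Let $r=\lfloor d/3\rfloor\ge d/5$. Choose five sets $U_1,\dots,U_5$ of size $r$ that cover $\{1,\dots,d\}$. For each $s$, choose a set $U_s'$ of size $r$ disjoint from $U_s$.

Fix $s$ and reveal the layers in order. Within a layer, reveal the rows indexed by $U_s$, then those indexed by $U_s'$ one at a time, and then the rest.

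Consider the moment just before row $w_k$ of $W_l$ is revealed, where $k\in U_s'$. Write $\mathbb E'$ for the conditional expectation at that moment. The row $w_k$ is conditionally uniform on the unit sphere of $E_{l,k}$, the orthogonal complement of the rows of $W_l$ already revealed. For fixed $l$ and $s$ these subspaces are nested. The smallest, which we call $E_l^s$, has dimension $d-2r+1\in[d/3+1,\,d-1]$.

*Step 2: one neuron.* For $j\in U_s$, let $s_{ij}=\operatorname{sign}(w_j^Tx_{i,l})$ and
$$\beta_{ij}=[g_{i,l+1}]_j=\frac{w_j^TA_{i,l}^{-T}p_i}{a+bs_{ij}}.$$
For fixed $p$, both are determined before $w_k$ is revealed. We have
$$[Z_l(p)]_{jk}=\sum_i\beta_{ij}|w_k^Tx_{i,l}|-\sum_i\beta_{ij}s_{ij}\,w_k^Tx_{i,l}.\tag{8}$$
Let $\mathcal T$ be the event that $(w_k^T\hat x_{i,l})^2\le6\Gamma/d$ for all $i$. By (F5), it fails with conditional probability at most $2ne^{-\Gamma}$. Define a positive semidefinite matrix $X_{l,k}$ by
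$$p^TX_{l,k}\,p=\mathbf 1_{\mathcal G_l}\mathbf 1_{\mathcal T}\sum_{j\in U_s}[Z_l(p)]_{jk}^2.$$
By Cauchy–Schwarz and (7), this is at most $4\cdot(24n\Gamma/d)\cdot9\|p\|^2$. Hence $X_{l,k}\preceq RI$.

Now suppose that $\mathcal G_l$ holds and $E_{l,k}$ resolves the vectors $\hat x_{i,l}$. Both conditions are determined before $w_k$ is revealed. The first sum in (8) is even in $w_k$, the second is odd, and $\mathcal T$ is symmetric. So the cross term has zero mean on $\mathcal T$, and we may discard the second sum.

By Lemma 3 and (7), the square of the first sum has conditional mean at least $(2\lambda/d)\sum_i\beta_{ij}^2$. This square never exceeds $4n\sum_i\beta_{ij}^2$. Restricting to $\mathcal T$ therefore loses at most $8n^2e^{-\Gamma}\sum_i\beta_{ij}^2=(\lambda/d)\sum_i\beta_{ij}^2$. Thus, for every $p$,
$$p^T(\mathbb E'X_{l,k})\,p\ge\frac\lambda d\sum_i\sum_{j\in U_s}[g_{i,l+1}]_j^2.\tag{9}$$

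*Step 3: many good layers.* Call layer $l$ good if all five subspaces $E_l^s$ resolve the vectors $\hat x_{i,l}$. Given the earlier layers, each $E_l^s$ is uniform. By Lemma 4, on $\mathcal G_l$ the layer is good with conditional probability at least $1/2$.

Apply the Azuma–Hoeffding inequality to the indicators of the events "layer $l$ is good or $\mathcal G_l$ fails". At least $m/4$ of the first $m$ indicators equal one, except with probability $e^{-m/8}\le e^{-\Lambda}$.

*Step 4: summation.* For each $s$, apply Lemma 2 to the matrices $X_{l,k}$ with $l\le m$ and $k\in U_s'$, using the filtration of Step 1 for that $s$. Intersect these five events with those of Theorem 1, Lemma 1 and Step 3. The total failure probability is at most
$$(5nd+2nd+2nd+2n+1)e^{-\Lambda}\le\zeta.$$

On the intersection, every $\mathcal G_l$ with $l\le m$ holds, and at least $m/4$ of these layers are good. In a good layer, (9) holds for every $s$ and all $r$ values of $k$. Each entry of $Z_l$ is counted at most five times, and the sets $U_s$ cover all coordinates. Using (7) and then (6), we obtain for all $p$
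$$5\sum_{l\le m}\|Z_l(p)\|_F^2\ge\Big(\frac12\cdot\frac m4\cdot\frac{r\lambda}d\cdot\frac19-5R\Lambda\Big)\|p\|^2\ge\frac{m\lambda}{720}\|p\|^2.$$

Since this holds for all $p$, we may substitute $p_i=A_{i,L+1}^Tc_i$, even though that choice depends on all the weights. By (2), $\|p\|\ge\|c\|/\kappa$. Lemma 5 gives
$$K\succeq\frac{b^2m\lambda}{14400\,\kappa^2}I.$$
Finally, $b^2m\ge\tau\delta^2/(1024\Lambda(1+\tau))$. Together with (5), this gives $K\succeq\mu I$ for a sufficiently large $C$.

For the upper bound, the block of $J(\theta_0)$ for input $i$ and layer $l$ is the map
$$H\mapsto A_{i,L+1}A_{i,l}^{-1}W_l^THA_{i,l}x_i.$$
Its norm is at most $\kappa^3$. There are $nL$ blocks, so $\|K\|\le M$. ∎

### A.3 Gradient descent

**Lemma 6.** *Suppose that (2) holds and every coordinate of every $h_{i,l}$ at $\theta_0$ has absolute value at least $\gamma$. If $u:=\kappa^2\sqrt L\,\|\theta-\theta_0\|\le\min\{1,\gamma/(4\kappa)\}$, then the outputs are differentiable at $\theta$ and*
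$$\|J(\theta)-J(\theta_0)\|\le2u\sqrt M.$$

*Proof.* Write $\theta=(W_l+\Delta_l)_l$. Fix an input and drop its index. The quantities $A_l,D_l,h_l$ refer to $\theta_0$. With $Y_l=A_l^{-1}W_l^T\Delta_lA_l$, we have
$$D_l(W_l+\Delta_l)=A_{l+1}(I+Y_l)A_l^{-1},\qquad\sum_l\|Y_l\|\le u.$$
Let $\Pi_{<l}$, $\Pi_{\le l}$ and $\Pi_{>l}$ be the ordered products of the factors $I+Y_k$ over the indicated ranges. Each is within $e^u-1\le2u$ of $I$.

If the signs in the layers before $l$ are unchanged, the new preactivation at layer $l$ is $W_lA_l\Pi_{\le l}x$. It differs from $h_l$ by at most $2\kappa u\le\gamma/2$. By induction, all preactivations are nonzero and keep their signs.

The corresponding block of $J(\theta)$ is therefore
$$H\mapsto A_{L+1}\Pi_{>l}\big(A_l^{-1}W_l^THA_l\big)\Pi_{<l}\,x.$$
Expanding the two products shows that it differs from its value at $\theta_0$ by at most $\kappa^3(e^u-1)\le2u\kappa^3$. Sum the squares over the $nL$ blocks. ∎

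**Proof of Theorem 3.** By (F5) and a union bound, with probability at least $1-\zeta$ every coordinate of every $W_l\hat x_{i,l}$ has absolute value at least $\zeta/(nLd^{3/2})$. Intersect this event with that of Theorem 2. Lemma 6 then applies with $\gamma=\zeta/(\kappa nLd^{3/2})$. Put
$$u_0=\frac{\mu\zeta}{16Md^{3/2}},\qquad\rho=\frac{u_0}{\kappa^2\sqrt L}.$$
Since $\mu\le1$, we have $u_0\le\min\{1,\gamma/(4\kappa)\}$.

Let $\tilde J=(I_n\otimes V)J$. The eigenvalues of $\tilde K=\tilde J(\theta_0)\tilde J(\theta_0)^T$ lie in $[\mu,M]$. For $\theta,\theta'$ within distance $\rho$ of $\theta_0$, Lemma 6 gives
$$\|\tilde J(\theta)\|\le2\sqrt M,\qquad\|\tilde J(\theta')\tilde J(\theta)^T-\tilde K\|\le8u_0M\le\mu/2.\tag{10}$$

Let $e_t=(f_{\theta_t}(x_i)-y_i)_i$, so that $\|e_0\|\le\sqrt n$. We show by induction that
$$\|\theta_t-\theta_0\|\le\rho,\qquad\|e_t\|\le\sqrt n\,\Big(1-\frac\mu{2M}\Big)^t.$$
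Assume this up to time $t$. The updates are $\theta_{s+1}-\theta_s=-\tilde J(\theta_s)^Te_s/(\alpha M)$, so
$$\|\theta_{t+1}-\theta_0\|\le\frac2{\alpha\sqrt M}\sum_{s\le t}\|e_s\|\le\frac{4\sqrt{nM}}{\alpha\mu}\le\rho.$$
The last inequality uses $\kappa^2\sqrt{nLM}\le M$ and the lower bound on $\alpha$.

Let $\bar J$ be the average of $\tilde J$ over the segment from $\theta_t$ to $\theta_{t+1}$. Then $e_{t+1}=(I-\bar J\tilde J(\theta_t)^T/M)e_t$. By (10), this matrix has norm at most $1-\mu/(2M)$. This completes the induction, and $\mathcal L(\theta_t)=\|e_t\|^2/2$ gives the claim. ∎

**Proof of Corollary 1.** Take $\zeta=1/300$. For $i\ne j$, write $z_j=z_i\cos\omega+v\sin\omega$, where $v\perp z_i$ is a unit vector and $\sin\omega\ge\delta/\sqrt2$. Let $\xi_{ij}$ be the component of $Gv$ orthogonal to $Gz_i$. Given $Gz_i$, it is standard Gaussian in dimension $d-1$. Moreover,
$$\min_\pm\|x_i\pm x_j\|\ge\|x_i\wedge x_j\|=\sin\omega\,\frac{\|\xi_{ij}\|}{\|Gz_j\|}.$$

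For $d=3$, we have $\mathbb P\{\|\xi_{ij}\|\le\sqrt\zeta/n\}\le\zeta/(2n^2)$ and $\mathbb P\{\|Gz_j\|^2\ge6n/\zeta\}\le\zeta/(2n)$. With probability at least $1-\zeta$, the $x_i$ are therefore $\delta\zeta/(4n^{3/2})$-separated.

If $d$ is a sufficiently large multiple of $\log n$, chi-square tail bounds give $\|\xi_{ij}\|\ge\sqrt d/2$ and $\|Gz_j\|\le2\sqrt d$ for all pairs, with probability at least $1-\zeta$. The $x_i$ are then $\delta/6$-separated.

In both cases, apply Theorem 3 with the smallest depth allowed by (3) and $b=L^{-1/2}$. Then $\kappa=n^{o(1)}$, and $\lceil(M/\mu)\log(n/\epsilon)\rceil$ steps suffice. ∎

### A.4 Failure at every depth

Let $W$ follow either distribution in Theorem 4, and let $v,v'$ be its first two columns. Define
$$D=aI+b\operatorname{diag}(\operatorname{sign}v),\qquad\chi=\frac{\|Dv\wedge Dv'\|}{\|Dv\|^2},\qquad\xi=\max_j|v_j'/v_j|.$$

**Lemma 7.** *We have $\mathbb E\sqrt\xi\le\sqrt2\,d$ and $\mathbb E\sqrt\chi\le\varrho$ for some $\varrho<1$. The number $\varrho$ depends only on $d$ in the Gaussian case, and only on $d$ and $b$ in the Haar case.*

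*Proof.* Each pair $(v_j,v_j')$ is rotation invariant in the plane. So $v_j'/v_j$ is standard Cauchy, and its absolute moment of order $1/2$ is $\sqrt2$. This gives the first bound.

Multiply the rows of $W$ by independent random signs. This preserves the law of $W$. It also leaves the expression for $\chi$ unchanged for any fixed diagonal $D$. Hence, in computing the law of $\chi$, we may take the signs in $D$ to be uniform and independent of $W$.

Fix $D$, and let $z(t)=v\cos t+v'\sin t$. The quantity $\|Dz\wedge D\dot z\|/\|Dz\|^2$ is the angular speed of the point $Dz(t)$ on an ellipse centered at the origin. Its integral over $[0,2\pi]$ is $2\pi$. The law of $(z(t),\dot z(t))$ does not depend on $t$, so $\mathbb E[\chi\mid D]=1$. By Jensen's inequality, $\mathbb E[\sqrt\chi\mid D]\le1$, with strict inequality unless $\chi=1$ almost surely given $D$.

In the Gaussian case, consider the event $D=(a+b)I$, which has probability $2^{-d}$. On it, $\chi=\|v\wedge v'\|/\|v\|^2$ is nonconstant, and its law depends only on $d$.

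In the Haar case, consider the event $D_{11}\ne D_{22}$. On it, $\chi$ is a continuous function of the orthonormal pair $(v,v')$. It equals $D_{22}/D_{11}\ne1$ at the first two coordinate vectors, so it differs from $1$ with positive probability. ∎

**Proof of Theorem 4.** Fix a unit input $x$. In this proof, denote its signals by $x^{(l)}$ and its input Jacobians by $A_l$. For a unit vector $u\perp x$, write
$$A_lu=c_lx^{(l)}+r_l\|x^{(l)}\|u_l,$$
where $u_l\perp x^{(l)}$ is a unit vector and $r_l>0$. Thus $c_1=0$ and $r_1=1$.

The pair $(W_l\hat x^{(l)},W_lu_l)$ has the law of $(v,v')$ and is independent of the earlier layers. Let $\chi_l,\xi_l$ be the corresponding variables. Decomposing $A_{l+1}u$ along $x^{(l+1)}$ and its orthogonal complement gives
$$r_{l+1}=r_l\chi_l,\qquad|c_{l+1}-c_l|\le r_l\xi_l.$$
It follows that, for every layer $l$ and neuron $j$,
$$\left|\frac{[W_lA_lu]_j}{[W_lx^{(l)}]_j}\right|\le|c_l|+r_l\xi_l\le T(u):=\sum_{k=1}^Lr_k\xi_k.$$
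Since $r_k$ and $\xi_k$ are independent, Lemma 7 and subadditivity of the square root give $\mathbb E\sqrt{T(u)}\le\sqrt2\,d/(1-\varrho)$.

Let $T=1+\sum_uT(u)$, where $u$ runs over an orthonormal basis of $x^\perp$. Suppose that $\eta T<1$ and $\|z-x\|\le\eta$. Expanding $z-x$ in this basis together with $x$ shows that every coordinate of $W_lA_lz$ has the same strict sign as that of $W_lx^{(l)}$. By induction on $l$, the input $z$ has the same activation pattern as $x$ in all layers. By Markov's inequality,
$$\mathbb P\{\eta T\ge1\}\le\sqrt\eta\,\Big(1+\frac{\sqrt2\,d^2}{1-\varrho}\Big).\tag{11}$$

Let $s=4(d/n)^{1/d}$. If $s>1$, then $n$ is bounded in terms of $d$, and the theorem holds after enlarging its constant. Otherwise the unit sphere is covered by at most $(3/s)^d<n/d$ balls of radius $s$. One of them contains $d+1$ inputs. Take $x$ to be one of these inputs, and put $\eta=2s$.

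Outside the event in (11), these $d+1$ inputs share an activation pattern. For a fixed pattern, the gradient of any output coordinate with respect to $\theta$ is linear in the input. Any $d+1$ vectors in $\mathbb R^d$ are linearly dependent, so these gradients are dependent and the kernel is singular. Since $\sqrt\eta=\sqrt8\,(d/n)^{1/(2d)}$, (11) gives both claims. ∎
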